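# Sharp Iteration Counts for the GPSS Inner Solver of a Two-Stage Method on a Convection-Dominated Model Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobian-free method JFGPSS for weakly nonlinear systems uses a triangular and skew-Hermitian splitting (GPSS) as its inner solver. We determine the best speed of this solver on the test problem with which the method was introduced: centered differences for $-\Delta u+q(u_x+u_y)$ on an $N\times N$ Dirichlet grid, with mesh Reynolds number $r=qh/2\ge1$. The shift is fixed, the half-steps are exact, and the error is measured in the standard norm in which the iteration contracts. With the best shift, the worst-case number of steps needed to halve the error has order $\sqrt{Nr}$ for $r\le\sqrt N$, order $N/\sqrt r$ for $\sqrt N\le r\le N$, and order $\sqrt N$ for $r\ge N$. Thus the optimal cost is not monotone in the convection, and it peaks at order $N^{3/4}$. The obstruction is a resonance in which the error returns from the outflow to the inflow boundary as a grid oscillation. In the same measure, optimally tuned GPSS beats optimally tuned HSS by an unbounded factor exactly when $N\to\infty$ and $r/\sqrt N\to\infty$.

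**Keywords:** weakly nonlinear system; JFGPSS method; triangular and skew-Hermitian splitting; convection-diffusion equation; lower bound; optimal shift

## 1. Introduction

Let $A$ be a large sparse matrix with positive definite Hermitian part, and consider the weakly nonlinear system

$$Ax=\varphi(x).\tag{1}$$

A two-stage method freezes $\varphi$ at the current iterate and treats the resulting linear system by a splitting iteration. Such methods were studied by Bai [1]. Bai and Yang [2] took as inner solver the Hermitian/skew-Hermitian splitting (HSS) of Bai, Golub and Ng [3]. Bai et al. [4] replaced the Hermitian part by a positive definite triangular matrix, and Cao et al. [5] extended this to the generalized positive definite and skew-Hermitian splitting (GPSS).

Amiri, Darvishi, Cordero and Torregrosa [6] built the Jacobian-free methods JFHSS and JFGPSS on these two inner solvers. On a convection-dominated example, they found GPSS to converge faster than HSS. They chose its shift experimentally and pointed out that no formula for the optimal shift is available. This raises two questions. How fast can JFGPSS be made on that example, and does its advantage over JFHSS persist as the mesh and the convection vary?

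The convergence theory in [4–6] rests on the norm of one step. On this example it gives a count of order $N$ at best, whatever the convection (see Section 2.3). Sharper analyses exist for preconditioned HSS [7], which is a different iteration. We know of no earlier result that gives the order of the optimal GPSS count for this problem.

In this paper, we find that order for every mesh Reynolds number $r\ge1$, with a lower bound valid for every fixed shift. We also show that the cost can jump by a power of $N$ when the shift is multiplied by a constant. The results concern worst-case iteration counts, not spectral radii.

Three of our tools are borrowed. The passage from resolvent bounds to iteration counts is a discrete form of an argument of Wei [8]. Testing with a position operator is the positive commutator method, as in Mourre [9]. The reflection of smooth waves into upstream-moving grid oscillations by centered differences is classical; see Trefethen [10]. The new steps are the construction of the resonance and the estimate that excludes it for small shifts.

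Section 2 describes the method and the model problem. Section 3 states and proves the main theorems. Section 4 applies them to the stopping test of JFGPSS and to the comparison with HSS, and shows that averaging avoids the lower bound. Section 5 concludes.

## 2. The Algorithm and the Model Problem

The norm $\|\cdot\|$ is Euclidean. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

### 2.1. The JFGPSS Method

Let $A=P_1+P_2$, where $P_1$ has positive definite Hermitian part and $P_2$ is skew-Hermitian. The method of [6] corrects its iterate by approximate solutions of systems $Az=b$, where $b$ is the residual of the frozen linear system. It starts from $z_0=0$ and, with a fixed shift $\alpha>0$, computes

$$(\alpha I+P_1)z_{l+1/2}=(\alpha I-P_2)z_l+b,\qquad(\alpha I+P_2)z_{l+1}=(\alpha I-P_1)z_{l+1/2}+b\tag{2}$$

until

$$\|b-Az_l\|\le\eta\|b\|.\tag{3}$$

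We assume that both systems in (2) are solved exactly.

### 2.2. The Model Problem

Let $N\ge2$, $n=N+1$, $h=1/n$ and $r=qh/2\ge1$. Put

$$\Omega=\{1,\dots,N\}^2,\qquad\bar\Omega=\{0,\dots,n\}^2,\qquad\partial\Omega=\bar\Omega\setminus\Omega.$$

Vectors are functions on $\Omega$, extended by zero. Define

$$(Bx)(j,k)=x(j-1,k)+x(j,k-1),\qquad H=4I-B-B^*,\qquad K=B^*-B.$$

The centered discretization of $-\Delta u+q(u_x+u_y)$ described in [6, Example 1], multiplied by $h^2$, is $A=H+rK$. We consider the splittings

$$P_1=H+\tau K,\qquad P_2=sK,\qquad s=r-\tau,\qquad\tau\in\{0,1\}.$$

For $\tau=1$, the matrix $P_1=4I-2B$ is lower triangular, and this is the GPSS splitting used in [6, Equation (34)]. For $\tau=0$, it is HSS. Unless stated otherwise, $\tau=1$.

We write $|x|_H^2=\langle Hx,x\rangle$. This is the sum of the squared differences of $x$ over all lattice edges. Consequently, for both values of $\tau$,

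$$|x|_H\le\sqrt8\,\|x\|,\qquad\|P_1x\|\le\sqrt8\,|x|_H,\qquad\|Kx\|\le\sqrt8\,|x|_H.\tag{4}$$

### 2.3. The Iteration Count

Let $C_i=(\alpha I-P_i)(\alpha I+P_i)^{-1}$ and $U=C_1C_2$. The iteration matrix of (2) is

$$T=(\alpha I+P_2)^{-1}U(\alpha I+P_2).$$

The matrix $C_2$ is unitary. If $y=\frac12(w+C_1w)$, then $w=y+P_1y/\alpha$ and $C_1w=y-P_1y/\alpha$, so

$$\|w\|^2-\|C_1w\|^2=\frac4\alpha|y|_H^2.\tag{5}$$

The same identity holds with $C_1^*$ in place of $C_1$.

Thus $T$ is a strict contraction in the norm $\|(\alpha I+P_2)\,\cdot\,\|$. The number of steps needed to halve every error in this norm is

$$\ell(\alpha)=\min\{l\ge1:\|U^l\|\le1/2\}.$$

By (4) and (5), $1-\|U\|\asymp(\alpha N^2+1/\alpha)^{-1}$. For the upper estimate, take as $y$ a coordinate vector or the lowest eigenvector of $H$. The norm of one step therefore yields only $\min_\alpha\ell(\alpha)=O(N)$.

## 3. Convergence of the GPSS Inner Iteration

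Define

$$\Phi(N,r)=\begin{cases}\sqrt{Nr},&1\le r\le\sqrt N,\\ N/\sqrt r,&\sqrt N\le r\le N,\\ \sqrt N,&r\ge N.\end{cases}$$

**Theorem 1.** *For the GPSS splitting of the model problem, with $N\ge2$ and $r\ge1$,*

$$\min_{\alpha>0}\ell(\alpha)\asymp\Phi(N,r).$$

The next theorem describes the dependence on the shift.

**Theorem 2.** *In the same setting, let $r\ge2$ and $s=r-1$. There is an absolute constant $c_0>0$ such that:*

*(a) $\ell(\alpha)\asymp1/\alpha$ for $0<\alpha\le c_0\min\{\sqrt s/N,\ 1/\sqrt N\}$;*

*(b) $\ell(\alpha)\gtrsim\sqrt{Nr}$ for every $\alpha\ge16\pi\sqrt s/N$.*

*Moreover, if $C\sqrt N\le r\le N$ with a sufficiently large absolute constant $C$, then every minimizer of $\ell$ satisfies $\alpha\asymp\sqrt r/N$.*

For example, when $r=N$, multiplying a good shift by a constant raises the count from order $\sqrt N$ to at least order $N$.

### 3.1. Preliminary Lemmas

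Put $R=\max_{|\lambda|=1}\|(\lambda I-U)^{-1}\|$.

**Lemma 1.** *For any matrix $U$ with $\|U\|<1$, we have $R\ge1$ and $R/2\le\ell\le5R$.*

**Proof.** An eigenvalue $\mu$ of $U$ gives $R\ge1/(1-|\mu|)\ge1$. The Neumann series gives $R\le\sum_l\|U^l\|\le2\ell$.

For $l<p$, the coefficient of $\zeta^l$ in $(I-\zeta U)^{-1}\sum_{i<p}\zeta^iU^iv$ is $(l+1)U^lv$. By Parseval's identity,

$$\frac{p^3}3\|U^pv\|^2\le\sum_{l<p}(l+1)^2\|U^lv\|^2\le R^2p\|v\|^2.$$

Take $p=\lceil2\sqrt3R\rceil\le5R$. $\square$

Let $X$ denote the function $j+k-n$, and also multiplication by it. Then

$$\operatorname{Re}\langle Kx,Xx\rangle=-2\|x\|^2+\tfrac12|x|_H^2,\qquad|\operatorname{Re}\langle Hx,Xx\rangle|\le N|x|_H^2.\tag{6}$$

The first relation follows from $KX-XK=4I-H$. For the second, an edge $ab$ contributes

$$\tfrac12(X_a+X_b)|x_a-x_b|^2+\tfrac12(X_a-X_b)(|x_a|^2-|x_b|^2)$$

to $\operatorname{Re}\langle Hx,Xx\rangle$, and the last terms telescope to zero.

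For a function $F$ on $\bar\Omega$, let $F^\circ$ be its restriction to $\Omega$. Let

$$\mathcal KF(j,k)=F(j+1,k)-F(j-1,k)+F(j,k+1)-F(j,k-1)$$

be the stencil of $K$, applied with the actual boundary values of $F$. Write $\|F\|_\partial$ for the norm of $F$ on $\partial\Omega$, and $\|\nabla F\|$ for the norm of its differences over the edges of $\bar\Omega$. Each boundary point has at most one neighbor in $\Omega$, so

$$|F^\circ|_H\le\|\nabla F\|+\|F\|_\partial,\qquad|\langle KF^\circ-\mathcal KF,z\rangle|\le\|F\|_\partial|z|_H.\tag{7}$$

The streamlines are the diagonals $D_t=\{(j,k)\in\Omega:j-k=t\}$. They have $d_t=\max\{N-|t|,0\}$ points. Put $(\Sigma x)(t)=\sum_{D_t}x$, and let $\Pi$ be the orthogonal projector that averages over each diagonal. For sequences on $\mathbb Z$, write $\Delta a(t)=a(t)-a(t-1)$.

The next lemma completes a function that is constant on streamlines to a null vector of $K$.

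**Lemma 2.** *Let $a$ be a sequence supported in $|t|<N$. There is a vector $\mathcal Oa$ such that the vector $a(j-k)+\mathcal Oa$ lies in $\ker K$ and, for every $z$,*

$$\|\mathcal Oa\|\lesssim\sqrt N\|a\|,\qquad|\langle z,\mathcal Oa\rangle|\lesssim\sqrt N\big(\|a\|\,|z|_H+\|\Delta a\|\,\|z\|\big).$$

**Proof.** Extend $a$ from $|t|\le n$ to a sequence $\tilde a$ with $\tilde a(t+2n)=(-1)^n\tilde a(t)$. Set

$$\mathcal Oa=-(-1)^j\tilde a(-j-k)-(-1)^k\tilde a(j+k)+(-1)^{j+k}\tilde a(k-j).$$

The stencil $\mathcal K$ annihilates $a(j-k)$ and each of these three terms. The sum of all four vanishes when $j$ or $k$ equals $0$ or $n$. It is therefore a null vector of $K$. The norm bound is immediate.

Up to exchanging $j$ and $k$, each term of $\mathcal Oa$ has the form $(-1)^j\psi$. On $\bar\Omega$, the norm of $\psi$ is $O(\sqrt N\|a\|)$, and that of its $j$-differences is $O(\sqrt N\|\Delta a\|)$. The second bound follows by applying, on each grid line, the identity

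$$2\sum_{j=1}^N(-1)^jz_j\bar\psi_j=\sum_{j=1}^n(-1)^j\big[(z_j-z_{j-1})\bar\psi_j+z_{j-1}(\bar\psi_j-\bar\psi_{j-1})\big].\qquad\square$$

**Lemma 3.** *Every vector $x$ satisfies $\|(I-\Pi)B^*x\|\le N\|Kx\|$. In addition, there is a sequence $M$ with*

$$|\Sigma x(t+1)+\Sigma x(t-1)|\le(d_t+1)M(t),\qquad\|M\|\lesssim N^{-1/2}\|x\|+N^{1/2}\|Kx\|.$$

**Proof.** Extend $x$ from $\bar\Omega$ to $\{-n,\dots,n\}^2$ by

$$\tilde x(-j,k)=-(-1)^j\tilde x(j,k),\qquad\tilde x(j,-k)=-(-1)^k\tilde x(j,k).$$

On $\{-N,\dots,N\}^2$, the value $\mathcal K\tilde x(j,k)$ is zero if $jk=0$, and is $\pm Kx(|j|,|k|)$ otherwise.

Put $z(j,k)=\tilde x(j+1,k)+\tilde x(j,k+1)$. Then $z=B^*x$ on $\Omega$, and

$$z(j,k)-z(j-1,k-1)=\mathcal K\tilde x(j,k).$$

Summation along $D_t$ and the Cauchy–Schwarz inequality give the first claim.

For $|t|\le N$, let $M(t)$ be the maximum of $|z|$ on diagonal $t$ of $\{-N,\dots,N\}^2$. Otherwise let $M(t)=0$. This diagonal has between $N+1$ and $2N+1$ points, so, with sums taken over it,

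$$M(t)^2\lesssim N^{-1}\sum|z|^2+N\sum|\mathcal K\tilde x|^2.$$

This gives the bound on $\|M\|$. Finally, for $|t|\le N$, the quantity $\Sigma x(t+1)+\Sigma x(t-1)$ is the sum of $z$ over the $d_t+1$ points of diagonal $t$ in $\{0,\dots,N\}^2$. It vanishes for $|t|>N$. $\square$

### 3.2. Lower Bounds

**Lemma 4.** *For both splittings, $R\ge\alpha/16$. For GPSS, also $R\ge2/\alpha$.*

**Proof.** If $C_2v=\lambda v$, then $|\lambda|=1$ and

$$\|(U-\lambda I)v\|\le\|C_1-I\|\,\|v\|\le16\|v\|/\alpha.$$

For GPSS, $P_1$ is triangular with diagonal $4$. Hence $|\det U|=|(4-\alpha)/(4+\alpha)|^{N^2}$. If $\alpha\le4$, some eigenvalue of $U$ has modulus at least $(4-\alpha)/(4+\alpha)\ge1-\alpha/2$, so $R\ge2/\alpha$. If $\alpha>4$, use $R\ge1$. $\square$

**Lemma 5.** *There is an absolute constant $C$ such that, for both splittings and $C/N\le\xi\le\pi/2$,*

$$\frac1R\lesssim\frac{\xi^2}\alpha+\frac\tau{N\alpha}+\frac{\alpha s}{N(\alpha^2+s^2\xi^2)}.\tag{8}$$

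*For GPSS and every $\alpha>0$, it follows that*

$$R\gtrsim\min\{N\alpha,\sqrt{Nr}\}.\tag{9}$$

**Proof.** Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Let

$$u(j,k)=e^{i\xi(j+k)}\chi(4j/n-2)\chi(4k/n-2).$$

If $C$ is large, so is $N$. The support of $u$ is then far from the boundary, and $P_1Ku=KP_1u$. Thus

$$v=(\alpha I+P_1)(\alpha I+sK)u\quad\text{satisfies}\quad Uv=(\alpha I-P_1)(\alpha I-sK)u.$$

Put $k_0=4i\sin\xi$, $p_0=4(1-\cos\xi)+\tau k_0$ and $\nu=(\tau+\xi)/N$. Taylor's formula gives

$$\|(P_1-p_0)u\|\lesssim\nu\|u\|,\qquad\|(K-k_0)u\|\lesssim\frac{\|u\|}N,\qquad\|(P_1-p_0)(K-k_0)u\|\lesssim\frac{\nu\|u\|}N.$$

The ratio $\nu/\alpha$ is at most the right side of (8). Since $R\ge1$, we may assume that it is small. Also $s/(N|\alpha+sk_0|)\lesssim1/(N\xi)$ is small. Therefore

$$\|v\|\ge\tfrac12|\alpha+p_0|\,|\alpha+sk_0|\,\|u\|.$$

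Let $c_1=(\alpha-p_0)/(\alpha+p_0)$ and $c_2=(\alpha-sk_0)/(\alpha+sk_0)$. Then

$$(c_1c_2-U)v=c_2(1+c_1)(\alpha I+sK)(P_1-p_0)u+(1+c_2)s(\alpha I-P_1)(K-k_0)u.$$

Since $|1+c_2|=2\alpha/|\alpha+sk_0|$, we obtain

$$\frac{\|(c_1c_2-U)v\|}{\|v\|}\lesssim\frac\nu\alpha+\frac{\alpha s}{N|\alpha+sk_0|^2}.$$

The distance from $c_1c_2$ to the unit circle is at most $1-|c_1|^2\le8\xi^2/\alpha$. This proves (8).

If $N$ is bounded or $\alpha\ge\sqrt{Nr}$, then (9) follows from $R\ge\alpha/16$. Otherwise take $\xi^2=\alpha/\sqrt{Nr}+1/N$. The last term in (8) is at most $1/(N\alpha)$ if $s\le1$, and at most $2/\sqrt{Nr}$ if $s\ge1$. $\square$

After minimization over $\alpha$, Lemma 4 and (9) give only $R\gtrsim\sqrt N$. The larger bounds come from the boundary. To obtain them, we use approximate eigenvectors whose defect is small in a weak sense.

**Lemma 6.** *Suppose that $y=-(s/\alpha)Kx\ne0$ and that, for some $\mu>0$ and all $z$,*

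$$|\langle P_1y-\alpha x,z\rangle|\le\|y\|\big(\mu^2\|z\|+\mu|z|_H\big).$$

*Then $R\ge\alpha/(8\mu^2)$.*

**Proof.** Put $g=P_1y/\alpha-x$ and $v=x-y$. As $K$ is skew-Hermitian, $\|v\|\ge\|y\|$. Moreover,

$$C_2v=x+y=y+P_1y/\alpha-g,$$

and hence $(I+U)v=-(I+C_1)g$.

Let $w=(I+U^*)^{-1}v$ and $z=\frac12(w+C_1^*w)$. Then $\|z\|\le\|w\|\le R\|v\|$. By the adjoint form of (5),

$$\frac4\alpha|z|_H^2=\|w\|^2-\|U^*w\|^2=\|w\|^2-\|v-w\|^2\le2R\|v\|^2.$$

Now $\|v\|^2=\langle(I+U)v,w\rangle=-2\langle g,z\rangle$. With $\omega=\mu^2R/\alpha$, the hypothesis gives $1\le2\omega+\sqrt{2\omega}$. Hence $\omega\ge1/8$. $\square$

**Proposition 1 (resonance).** *For GPSS, if $s\ge1$ and $16\pi\sqrt s/N\le\alpha\le2\sqrt{s/N}$, then $R\gtrsim\sqrt{Ns}$.*

**Proof.** For bounded $N$, the claim follows from $R\ge\alpha/16$. Assume that $N$ is large.

*Step 1: the construction.* Set

$$\xi=\frac\alpha{2\sqrt s},\qquad W=N^{1/4}\xi^{-1/2}.$$

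Then $8\pi/N\le\xi\le N^{-1/2}$, and

$$\sqrt N\le W\le N^{3/4},\qquad\xi W=\frac{\sqrt N}W\le1,\qquad\frac{\xi^2W^2}N=\frac\xi{\sqrt N}=\frac1{W^2}.\tag{10}$$

Choose a real $t_0\in[n/4,n/2]$ with $\xi(n-t_0)\in2\pi\mathbb Z$. The streamline $t_0$ thus contains a whole number of wavelengths. In the coordinates $t=j-k$ and $k$, define

$$a(t)=\chi\Big(\frac{t-t_0}W\Big),\qquad\kappa(t)=\frac{\sec(\xi(t-t_0))-1}{n-t},\qquad F(t,k)=a(t)\big(1+\kappa(t)k\big)\cos\xi k.$$

Here $\kappa$ is used only for $|t-t_0|\le W$, and $F=0$ elsewhere.

The support of $F$ meets $\partial\Omega$ only on $k=0$ and $j=n$. On both sides $F=a(t)$; on the second, this follows from $k=n-t$ and the choice of $t_0$ and $\kappa$. So $F-a$ vanishes on $\partial\Omega$. By Lemma 2, the vector

$$x=F^\circ+\mathcal Oa=(F-a)^\circ+\big(a(j-k)+\mathcal Oa\big)$$

satisfies $Kx=\mathcal KF$ on $\Omega$. Put $Y=-\mathcal KF/(2\xi)$, which is defined on the whole plane. The vector $y$ of Lemma 6 is $\sqrt s\,Y^\circ$, and

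$$P_1y-\alpha x=\sqrt s\,(P_1Y^\circ-2\xi x).\tag{11}$$

*Step 2: pointwise estimates.* By (10), $\kappa\ge0$ and $|\kappa^{(p)}|\lesssim W^{-2-p}$ for $p\le2$. Hence, for $|k|\le2n$,

$$|\partial_t^p\partial_k^{p'}F|\lesssim W^{-p}\xi^{p'},\qquad p\le2,\quad p'\le4.$$

In these coordinates, the stencil is

$$\mathcal KF(t,k)=\int_0^1\big[\partial_kF(t-1,k+\vartheta)+\partial_kF(t+1,k-\vartheta)\big]\,d\vartheta.$$

This is twice a symmetric average of $\partial_kF$, so the first-order Taylor terms cancel. Applying the formula once and twice gives $|\nabla Y|\lesssim1/W$ and

$$Y=-\xi^{-1}\partial_kF+O(W^{-2})=a(1+\kappa k)\sin\xi k+O(N^{-1/2}),\tag{12}$$

$$\mathcal KY=-2\xi^{-1}\partial_k^2F+O(\xi W^{-2})=2\xi F+O(W^{-2}).\tag{13}$$

For the last equality, we used $\partial_k^2F=-\xi^2F-2a\kappa\xi\sin\xi k$.

*Step 3: the defect.* These functions are supported on $O(NW)$ points of $\bar\Omega$, of which $O(W)$ lie on the boundary. Applying (12) for $|t-t_0|\le W/2$ and $1\le k\le n/3$ shows that $\|Y^\circ\|^2\asymp NW$.

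On the boundary part of the support, either $k=0$ or $|\sin\xi k|=|\sin\xi(t-t_0)|\lesssim\xi W$. Thus $|Y|\lesssim\sqrt N/W$ there. Together with (7), this gives

$$\|Y\|_\partial+|Y^\circ|_H\lesssim\|Y^\circ\|/W.\tag{14}$$

Now decompose

$$P_1Y^\circ-2\xi x=HY^\circ+(KY^\circ-\mathcal KY)+(\mathcal KY-2\xi F)-2\xi\,\mathcal Oa,$$

and pair each term with a vector $z$.

- By (7) and (14), the first two terms contribute $O(\|Y^\circ\|\,|z|_H/W)$.
- By (13), the third contributes $O(\|Y^\circ\|\,\|z\|/W^2)$.
- We have $\|a\|\lesssim\sqrt W$ and $\|\Delta a\|\lesssim1/\sqrt W$. By Lemma 2, the fourth contributes $O\big(\xi\|Y^\circ\|(|z|_H+\|z\|/W)\big)$, and $\xi\le1/W$.

In view of (11), Lemma 6 applies with $\mu=O(1/W)$. It gives $R\gtrsim\alpha W^2=2\sqrt{Ns}$. $\square$

### 3.3. Upper Bounds

**Lemma 7.** *Consider either splitting, with $\alpha\le1$. Suppose that $\|v\|=1$, $|\lambda|=1$, and that $f=(\lambda I-U)v$ satisfies $\|f\|\le\varepsilon\le1$. Put*

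$$\delta=\sqrt{\varepsilon/\alpha},\qquad w=C_2v,\qquad x=\tfrac12(v+w),\qquad y=\tfrac12(w+C_1w).$$

*Then $\|x\|,\|y\|\le1$, and*

$$v=x+\frac s\alpha Kx,\qquad w=x-\frac s\alpha Kx=y+\frac1\alpha P_1y,\qquad\lambda v-f=y-\frac1\alpha P_1y,\tag{15}$$

$$|y|_H\le\alpha\delta,\qquad\|w-y\|\le2\delta,\qquad\big\|x-\tfrac12(1+\bar\lambda)y\big\|\le3\delta,\tag{16}$$

$$\tau\|y\|^2+s\|x\|^2\lesssim(N\alpha^2+s)\delta^2.\tag{17}$$

**Proof.** The norm bounds and (15) follow from the definitions. Since $\|Uv\|\ge1-\varepsilon$, identity (5) gives $|y|_H^2\le\alpha\varepsilon/2$. By (4), $\|P_1y\|/\alpha\le2\delta$. As $\varepsilon\le\delta$, this proves (16). It also follows that $|x|_H\lesssim\delta$.

By (15),

$$\langle Xv,v\rangle-\langle XUv,Uv\rangle=\frac4\alpha\operatorname{Re}\big(s\langle Kx,Xx\rangle+\langle P_1y,Xy\rangle\big).$$

The left side has modulus at most $2N\varepsilon$. Inserting (6) gives (17). $\square$

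For GPSS, take $\varepsilon=1/R$ and use $\|y\|\ge1-2\delta$ in (17). This yields

$$R\lesssim N\alpha+r/\alpha\qquad(0<\alpha\le1).\tag{18}$$

Below the resonant range, the factor $r$ can be removed.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that, for GPSS with $s\ge1$ and $\alpha\le c_0\min\{\sqrt s/N,1/\sqrt N\}$, we have $R\le1/(c_0^2\alpha)$.*

**Proof.** Apply Lemma 7 with $\varepsilon=1/R$, and suppose that $\delta\le c_0$. We derive a contradiction for small $c_0$. No implied constant below depends on $c_0$.

By (15)–(17),

$$\|y\|\ge\tfrac12,\qquad\|x\|\lesssim\delta,\qquad|1+\lambda|\lesssim\delta,\qquad\|Kx\|\le\alpha/s.$$

Also $|y|_H\le\alpha$ and $\varepsilon\le\alpha\le c_0/\sqrt N$.

Define the real number $\beta$ by $i\beta=(1+\lambda)/(1-\lambda)$. Put $\gamma=1+i\beta$ and $g=f/(1-\lambda)$. Then $|\beta|\le1$ and $\|g\|\le\alpha$. Solving (15) for $Kx$ and $P_1y$ gives

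$$\frac s\alpha Kx=i\beta x-\gamma y-g,\tag{19}$$

$$\frac1\alpha P_1y=i\beta y+\bar\gamma x+g.\tag{20}$$

Steps 1 and 2 show that the streamline averages of $y$ are small. Step 3 then shows that $y$ itself is small.

*Step 1: a weighted estimate.* The weight below accounts for the short streamlines near the corners. Put

$$\sigma=\Sigma y,\qquad m(t)=d_t+1/\alpha,\qquad a=\sigma/m,\qquad\psi=\sigma/m^2.$$

For every vector $z$, we have $\|\Sigma z/\sqrt m\|\le\|z\|$. Moreover, $\Delta\sigma(t)$ is a sum of at most $2d_t+1$ differences $y(j,k)-y(j-1,k)$. Hence $\|\Delta\sigma/\sqrt m\|\lesssim|y|_H\le\alpha$. Since $m\ge1/\alpha$ and $|\Delta m|\le1$, the product rule gives

$$\|a\|\le1,\qquad\|\sqrt m\,\Delta a\|\lesssim\alpha,\qquad\|\sqrt m\,\Delta\psi\|\lesssim\alpha^2.\tag{21}$$

Apply $\Sigma$ to (20) and pair the result with $\psi$. The term containing $i\beta y$ gives $i\beta\|a\|^2$. We estimate the other three.

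First, $P_1=4I-2B$ gives

$$\Sigma P_1y(t)=2\big(2\sigma(t)-\sigma(t-1)-\sigma(t+1)\big)+e(t).$$

Here $e$ collects values of $y$ on the lines $j=N$ and $k=N$, so $\|e\|\lesssim|y|_H$. Using $\|\psi\|\le\alpha\|a\|$, we get

$$\alpha^{-1}|\langle\Sigma P_1y,\psi\rangle|\le\alpha^{-1}\big(2|\langle\Delta\sigma,\Delta\psi\rangle|+\|e\|\,\|\psi\|\big)\lesssim\alpha^2+\alpha\|a\|.$$

Second, write $\psi(t)$ as $\frac12(\psi(t+1)+\psi(t-1))$ minus half a second difference. Lemma 3, the inequality $d_t+1\le m(t)$ and (21) give

$$|\langle\Sigma x,\psi\rangle|\lesssim\|M\|\,\|a\|+\alpha^2\|x\|,\qquad\|M\|\lesssim N^{-1/2}+\sqrt N\alpha/s\lesssim N^{-1/2}.$$

Third, $|\langle\Sigma g,\psi\rangle|\le\|g\|\,\|\sqrt m\,\psi\|\le\alpha\|a\|$.

Altogether, $|\beta|\,\|a\|^2\lesssim N^{-1/2}\|a\|+N^{-1}$. Multiplying by $|\beta|\le1$ and solving the quadratic inequality, we obtain

$$|\beta|\,\|a\|\lesssim N^{-1/2}.\tag{22}$$

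*Step 2: the streamline averages.* Pair (19) with the null vector $a(j-k)+\mathcal Oa$. The left side vanishes. By Lemma 2, (21) and (22),

$$\sum_t\frac{|\sigma(t)|^2}{m(t)}\lesssim\sqrt N\|a\|\big(|\beta|\,\|x\|+\|g\|+|y|_H\big)+\sqrt N\|\Delta a\|\lesssim c_0.$$

The diagonals with $d_t\ge1/\alpha$ contribute at most twice this sum to $\|\Pi y\|^2$. On the others, we use

$$\sum_{D_t}|y|^2\le d_t^2\sum_{D_t}|y(j,k)-y(j-1,k-1)|^2.$$

Their total contribution is at most $2\alpha^{-2}|y|_H^2\le2\delta^2$. Hence

$$\|\Pi y\|^2\lesssim c_0.\tag{23}$$

*Step 3: a projected position operator.* The function $X$ has mean zero on each diagonal, so $\Pi X\Pi=0$. Define

$$\phi=(I-\Pi)X(I-\Pi)y=Xy-\Theta^\circ,\qquad\Theta=Xa_0(t)+a_1(t)\ \text{ on }\bar\Omega.$$

Here $a_0(t)$ and $a_1(t)$ are the means of $y$ and $Xy$ on $D_t$, and are zero for $|t|\ge N$. We have $\Pi\phi=0$ and $\|\phi\|\le N$, and $\langle y,\phi\rangle$ is real.

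We first show that

$$\|\Theta\|_\partial+|\Theta^\circ|_H+|\phi|_H\lesssim\sqrt N.\tag{24}$$

Fix $t$ and put $d=d_t+1$. Let $\rho_t$ be the norm of $y$ on $D_{t-1}\cup D_t$, and let

$$\omega_t^2=\sum_{j-k=t}|y(j,k)-y(j-1,k)|^2.$$

On diagonals $t-1$ and $t$ of $\bar\Omega$, we have $|X|\le d+1$. The Cauchy–Schwarz inequality gives, on these diagonals,

$$|a_0|\lesssim d^{-1/2}\rho_t,\qquad|a_1|\lesssim d^{1/2}\rho_t.$$

It also gives $|\Delta\Sigma y(t)|\lesssim d^{1/2}\omega_t$ and $|\Delta\Sigma(Xy)(t)|\lesssim d^{3/2}\omega_t+d^{1/2}\rho_t$. Dividing by the lengths of the diagonals, we find

$$d\,|\Delta a_0(t)|+|\Delta a_1(t)|\lesssim d^{1/2}\omega_t+d^{-1/2}\rho_t.$$

If $D_{t-1}$ or $D_t$ is empty, then $d\le2$ and this bound is immediate.

Thus $|\Theta|\lesssim d^{1/2}\rho_t$ on diagonal $t$, which has at most two boundary points. Across each of the $O(d)$ edges between the two diagonals, $\Theta$ changes by $O(d^{1/2}\omega_t+d^{-1/2}\rho_t)$. Summing over $t$ gives

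$$\|\Theta\|_\partial^2\lesssim N,\qquad\|\nabla\Theta\|^2\lesssim N^2|y|_H^2+1\lesssim N.$$

Since also $|Xy|_H\lesssim N|y|_H+1$, estimate (24) follows from (7).

We now evaluate $\operatorname{Re}\langle P_1y,\phi\rangle$ in two ways. Direct calculation gives $\mathcal K\Theta=2a_0(t+1)+2a_0(t-1)$, whose norm on $\Omega$ is $O(\|\Pi y\|)$. By (7), (23) and (24),

$$|\langle P_1y,\Theta^\circ\rangle|\le|y|_H|\Theta^\circ|_H+|\langle y,K\Theta^\circ\rangle|\lesssim\sqrt N|y|_H+\|\Pi y\|\lesssim\sqrt{c_0}.$$

Together with (6), this shows that

$$\operatorname{Re}\langle P_1y,\phi\rangle=-2\|y\|^2+O(\sqrt{c_0}).\tag{25}$$

On the other hand, $\langle y,\phi\rangle$ is real, so (20) gives

$$\operatorname{Re}\langle P_1y,\phi\rangle=\alpha\operatorname{Re}\langle\bar\gamma x+g,\phi\rangle.$$

Since $4\phi=2B\phi+P_1\phi$ and $\Pi\phi=0$,

$$4\langle x,\phi\rangle=2\langle(I-\Pi)B^*x,\phi\rangle+\langle x,P_1\phi\rangle.$$

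By Lemma 3, (4) and (24), this is $O(N^2\alpha/s+\sqrt N)$. Therefore

$$|\operatorname{Re}\langle P_1y,\phi\rangle|\lesssim N^2\alpha^2/s+\sqrt N\alpha+N\alpha^2\lesssim c_0.$$

Comparison with (25) gives $\|y\|^2\lesssim\sqrt{c_0}$. This contradicts $\|y\|\ge1/2$ when $c_0$ is small. Hence $\delta>c_0$, which proves the claim. $\square$

### 3.4. Proofs of the Theorems

By Lemma 1, we may replace $\ell$ by $R$ in all estimates.

**Proof of Theorem 2.** Part (a) follows from Proposition 2 and Lemma 4. Part (b) follows from Proposition 1 when $\alpha\le2\sqrt{s/N}$, and from (9) for larger $\alpha$.

If $C\sqrt N\le r\le N$, part (a) gives $\min\ell\lesssim N/\sqrt r\le\sqrt{Nr}/C$. For large $C$, part (b) forces a minimizer to satisfy $\alpha<16\pi\sqrt s/N$. Lemma 4 forces $\alpha\gtrsim\sqrt r/N$. $\square$

**Proof of Theorem 1.** If $r\le\max\{2,\sqrt N\}$, the upper bound follows from (18) with $\alpha=\sqrt{r/N}$. Otherwise take the largest shift allowed in Theorem 2(a).

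For the lower bound, Lemma 4 and (9) give, for every shift,

$$R\gtrsim1/\alpha+\min\{N\alpha,\sqrt{Nr}\}\gtrsim\sqrt N.$$

This suffices if $r\le2$ or $r\ge N$.

Let $2\le r\le N$. If $\alpha\le16\pi\sqrt s/N$, then Lemma 4 gives $R\gtrsim N/\sqrt r$. For all other shifts, Theorem 2(b) gives $R\gtrsim\sqrt{Nr}$. The smaller of these two quantities is $\Phi(N,r)$. $\square$

## 4. Application

### 4.1. The Stopping Test of JFGPSS

Let $\ell_\eta(\alpha)$ be the largest number of steps (2), over all $b\ne0$, taken until the Euclidean residual test (3) first holds.

**Corollary 1.** *For GPSS on the model problem, with $r\ge1$, fixed $\eta\in(0,1)$ and constants depending only on $\eta$,*

$$\frac{\Phi(N,r)}{\log N}\lesssim\min_{\alpha>0}\ell_\eta(\alpha)\lesssim\Phi(N,r)\log N.$$

**Proof.** We have $2\alpha A=(\alpha I+P_1)(I-U)(\alpha I+P_2)$. Hence

$$b-Az_l=AT^lA^{-1}b=(\alpha I+P_1)U^l(\alpha I+P_1)^{-1}b.$$

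The condition number of $\alpha I+P_1$ is at most $\Gamma=1+8/\alpha$. Thus $\ell_\eta\le\ell\lceil\log_2(\Gamma/\eta)\rceil$. The shifts used for Theorem 1 satisfy $\alpha\gtrsim1/N$, which proves the upper bound.

Conversely, apply the definition of $\ell_\eta$ to $p$ successive residuals. Every residual is reduced by the factor $\eta^p$ at some step $l\le p\ell_\eta$. Since $U$ is a contraction, $\|U^{p\ell_\eta}\|\le\Gamma\eta^p$. Therefore $\ell\lesssim\ell_\eta\log(2\Gamma)$.

For $\alpha\ge1/N$, Theorem 1 now gives the lower bound. For $\alpha<1/N$, the inequality $\ell\ge1/\alpha$ gives $\ell_\eta\gtrsim N/\log N$, which is stronger. $\square$

The lower bound also applies to a complete run of JFGPSS with a fixed shift, whatever its intermediate and inner tolerances. Indeed, take $\varphi\equiv b$ and initial guess zero in (1). The JFGPSS iterates are then a subsequence of the iterates (2), and Corollary 1 applies with $\eta$ equal to the outer tolerance.

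### 4.2. Comparison with HSS

Let $\ell^*_{\rm HSS}$ and $\ell^*_{\rm GPSS}$ be the optimal counts of the two splittings, each in its own contraction norm.

**Corollary 2.** *For the model problem with $N\ge2$ and $r\ge1$,*

$$\frac{\ell^*_{\rm HSS}}{\ell^*_{\rm GPSS}}\asymp\min\Big\{1+\frac r{\sqrt N},\ \sqrt N\Big\}.$$

**Proof.** By Theorem 1, it suffices to check that $\ell^*_{\rm HSS}\asymp\min\{\sqrt{Nr},N\}$. In this proof, $\tau=0$ and $s=r$.

*Upper bound.* The estimate of [3], namely $\|U\|\le\max_{\mu\in\operatorname{spec}H}|\alpha-\mu|/(\alpha+\mu)$, gives $O(N)$ steps at $\alpha=1/N$. If $r\le N$, take instead $\alpha=\sqrt{r/N}$ and $\varepsilon=1/R$ in Lemma 7. Then $\|x\|\lesssim\delta$, and

$$1-2\delta\le|\langle w,y\rangle|\le\|x\|\Big(1+\frac r\alpha\|Ky\|\Big)\lesssim\delta+r\delta^2.$$

Hence $\delta^2\gtrsim1/r$, that is, $R\lesssim r/\alpha=\sqrt{Nr}$.

*Lower bound.* We may assume that $N$ is large. For $\alpha\ge\sqrt{Nr}$, use Lemma 4. For $1/N\le\alpha\le\sqrt{Nr}$, take $\xi^2=\alpha/\sqrt{Nr}+C^2/N^2$ in (8). This gives $1/R\lesssim1/\sqrt{Nr}+1/N$.

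For $\alpha\le1/N$, take $v=i^{j-k}\sin(\pi j/n)\sin(\pi k/n)$. It satisfies $Kv=0$ and $\|(4I-H)v\|\lesssim\|v\|/N$. Therefore

$$(I+U)v=\frac\alpha2(\alpha I+H)^{-1}\big(Hv+(4I-H)v\big)$$

has norm $O(\|v\|/N)$, and $R\gtrsim N$. $\square$

Since $q\asymp Nr$, the gain of GPSS over HSS is bounded when $r\ge1$ and $q=O(N^{3/2})$. It reaches its largest order, $\sqrt N$, when $q\gtrsim N^2$.

### 4.3. Averaging the Inner Iteration

The resonance of Proposition 1 lies at $\lambda=-1$. This suggests averaging each new iterate with the preceding one, which is the classical passage from Peaceman–Rachford to Douglas–Rachford splitting [11]. It replaces $U$ by $\frac12(I+U)$.

**Proposition 3.** *For the model problem with $r\ge1$ and $\alpha=\min\{1,\sqrt{r/N}\}$, averaged GPSS halves every error, in the norm of Section 2.3, within $O(1+\sqrt{N/r})$ steps.*

**Proof.** Suppose that $\|v\|=1$, $|\mu|=1$ and $\|(\mu I-\frac12(I+U))v\|=\varepsilon/4$. By Lemma 1, it suffices to show that $\delta=\sqrt{\varepsilon/\alpha}$ is bounded below. Assume that it is small.

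Put $\omega=2\mu-1$. Then $\|(\omega I-U)v\|=\varepsilon/2$, so

$$1+2|1-\mu|^2=|\omega|^2\le(1+\varepsilon/2)^2.$$

Thus $\lambda=\omega/|\omega|$ satisfies $\|(\lambda I-U)v\|\le\varepsilon$ and $|\lambda-1|\lesssim\delta$. By (16), $\|x\|,\|y\|\ge1/2$. Since $N\alpha^2\le r$, inequality (17) gives $r\lesssim r\delta^2$, a contradiction. $\square$

At $r=\sqrt N$, averaging therefore needs $O(N^{1/4})$ steps, while the original iteration needs at least order $N^{3/4}$ steps for every shift.

## 5. Conclusions

For the centered-difference test problem of [6] with $qh/2\ge1$, we have determined the optimal worst-case count of the GPSS inner iteration up to absolute constants. No fixed shift improves on the order $\Phi(N,r)$, and the shifts given in Section 3.4 attain it. The same law governs the residual test of JFGPSS up to logarithmic factors. The advantage of GPSS over HSS becomes unbounded only beyond $q\asymp N^{3/2}$. When $N$ and $r$ are both large, averaging the iterates improves on what any choice of shift can achieve.

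These statements concern orders of magnitude, exact half-steps and the lower triangular splitting. They do not determine the spectral radius or the best numerical shift on a particular small grid. Variable shifts and variable convection fields are not covered.
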